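# Learning with Constant Rates: A First-Exit Proof of the ODE Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuan & Hornik (1990) showed that an on-line learning algorithm with stationary ergodic inputs and constant learning rate $\epsilon$ is approximated by an ordinary differential equation as $\epsilon\to0$. We derive their theorem from a single estimate, made at the first time the weights leave an exponentially widening tube around the solution. The only probabilistic input is the ergodic theorem at fixed weights. No compactness in path space, time partition or Gronwall lemma is needed. The argument gives almost sure convergence under first moment conditions, which we illustrate for back-propagation and feature extraction.

## 1 Introduction

A network that is trained in small steps sees many patterns before its weights change appreciably. Its weights should therefore move in the direction of the mean update. This principle underlies much of the theory of on-line learning, and our purpose is to give a short and complete proof of it.

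With a constant learning rate $\epsilon>0$, the weights $\theta_n^\epsilon\in\mathbb R^k$ are computed from the training patterns $z_n$ by

$$\theta_{n+1}^\epsilon=\theta_n^\epsilon+\epsilon\,Q(z_n,\theta_n^\epsilon),\qquad \theta_0^\epsilon=\theta_0. \tag{1}$$

To compare them with the solution of an ODE (ordinary differential equation), one forms the interpolated process

$$\theta^\epsilon(t)=\theta^\epsilon_{\lfloor t/\epsilon\rfloor},\qquad t\ge0. \tag{2}$$

Kuan & Hornik (1990) obtain the ODE limit of (2) by checking the hypotheses of a general weak convergence theorem of Kushner (1984, theorem 5.1), which carries the main burden. For related results, see Bucklew, Kurtz & Sethares (1993) and Korepanov, Kosloff & Melbourne (2015). Almost sure versions are also known. For instance, Liu & Krstic (2015, lemma 1) give one for updates that are bounded in $z$ and locally Lipschitz in $\theta$, uniformly in $z$. What we offer is a simpler proof, and we claim no novelty for the mode of convergence.

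Direct proofs of such averaging theorems usually take one of two routes. The first extracts a convergent subsequence of paths, identifies its limit by averaging over many time blocks, and appeals to uniqueness for the ODE; see e.g. Jian, Kuksin & Wu (2019). The second bounds the accumulated fluctuations uniformly in time and inserts this bound into Gronwall's lemma; see Khasminskii (1966), Freidlin & Wentzell (1984, chapter 7) and, for a very short version with periodic inputs, Dumas, Ellison & Vogt (2003). The second route is the closest to ours.

Both routes average along an entire trajectory. We shall see that it is enough to average at one point of it, namely the point at which the approximation would first fail.

The devices involved are borrowed. Freezing the slow variable is basic to the method of averaging. First contact with a strict supersolution is a classical argument for differential inequalities (Walter, 1970), and widening error envelopes are used with martingale bounds in probabilistic combinatorics (see Bennett & Dudek, 2020). Passing to the limit near a contact point is familiar from viscosity solutions (Evans, 1989; Barles & Souganidis, 1991). We have not seen them combined to prove the present theorem.

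Section 2 states the theorem and compares the argument with the Gronwall proof. Section 3 treats two examples. The appendix contains the full proof.

## 2 Convergence to the ODE limit

We work under the following conditions.

**[A 1]** The sequence $\{z_n\}$ is strictly stationary and ergodic.

**[A 2]** For every positive integer $N$ there is a function $L_N\ge0$ with $\lambda_N:=\mathbf E L_N(z_0)<\infty$ such that
$$|Q(z,w)-Q(z,\tilde w)|\le L_N(z)\,|w-\tilde w|\qquad\text{whenever } |w|,|\tilde w|\le N.$$

**[A 3]** For every $w\in\mathbb R^k$, the random vector $Q(z_0,w)$ is integrable. Its mean is denoted by $\bar Q(w)$.

These are the conditions of Kuan & Hornik (1990), except that they require square integrability in [A 3]. By [A 2], $\bar Q$ has Lipschitz constant $\lambda_N$ on the ball of radius $N$. Hence

$$\dot\theta=\bar Q(\theta),\qquad\theta(0)=\theta_0 \tag{3}$$

has a unique maximal solution $\theta(\cdot)$, which is continuously differentiable. Let $T_\infty$ be the supremum of those $T$ for which this solution almost surely exists on $[0,T]$. There is nothing to prove unless $T_\infty>0$.

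Choose times $0<T_i<T_\infty$ increasing to $T_\infty$. Let $X=D^k[0,T_\infty)$ be the space of right continuous $\mathbb R^k$-valued paths with left limits, with the metric

$$\rho(\xi,\eta)=\sum_{i\ge1}2^{-i}\min\Big(1,\ \sup_{t\le T_i}|\xi(t)-\eta(t)|\Big).$$

**Definition.** *For random paths in $X$, weak convergence $\xi^\epsilon\Rightarrow\xi$ means that $\mathbf E\varphi(\xi^\epsilon)\to\mathbf E\varphi(\xi)$ as $\epsilon\to0$ whenever $\varphi:X\to\mathbb R$ is bounded and continuous.*

**Theorem.** *Suppose that [A 1] to [A 3] hold, and let $\theta_0$ be a fixed or random vector that does not depend on $\epsilon$. Then, with probability one,*

$$\lim_{\epsilon\to0}\ \sup_{0\le t\le T}|\theta^\epsilon(t)-\theta(t)|=0\qquad\text{for all }T<T_\infty. \tag{4}$$

*Consequently:*

*(a) $\theta^\epsilon(\cdot)\Rightarrow\theta(\cdot)$.*

*(b) For $0\le t_1\le\dots\le t_l<T_\infty$, the vector $(\theta^\epsilon(t_1),\dots,\theta^\epsilon(t_l))$ converges in distribution to $(\theta(t_1),\dots,\theta(t_l))$.*

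*(c) For each $T<T_\infty$, the supremum in (4) tends to zero in probability.*

Parts (a) to (c) are assertions (6) to (8) of Kuan & Hornik (1990), who state the last one for nonrandom $\theta_0$. Here $\theta_0$ may depend on the patterns in any way.

The idea is to surround $\theta(\cdot)$ by a thin tube whose radius satisfies $\dot r=(\lambda+1)r$, where $\lambda$ is the mean Lipschitz constant. Suppose that, for arbitrarily small $\epsilon$, the weights first leave the tube near time $\tau$. Averaging at the single point $\theta(\tau)$ shows that, just before leaving, they drift away from the solution with mean speed at most $\lambda r(\tau)$. The wall of the tube recedes faster than this, so they cannot have reached it.

To see what is saved, consider the shortest Gronwall proof we know under [A 1] to [A 3]. It has five steps:

1. Stop the weights when they leave a ball.
2. Make the ergodic theorem uniform in the upper summation index.
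3. Approximate $\theta(\cdot)$ by a step function and add up the errors over its cells. This shows that $\epsilon\sum_{j<n}Q(z_j,\theta(j\epsilon))$ is uniformly close to $\theta(n\epsilon)-\theta_0$.
4. Apply a discrete Gronwall lemma with the random coefficients $\epsilon L_N(z_j)$.
5. Remove the stopping.

The proof in the appendix keeps step 1, with the tube in place of the ball, and the estimate for one cell of step 3. Everything else is replaced by a comparison of two derivatives at $\tau$. Like the original theorem, it gives no rate of convergence.

## 3 Applications

Kuan & Hornik (1990) apply their theorem to two classes of algorithms, assuming finite fourth moments in both cases. Since [A 3] now asks only for integrability, lower moments suffice.

### 3.1 Error Back-Propagation

Let $z=(x,y)$ consist of an input and a target. Consider a network with one hidden layer, weights $\theta=(\alpha,\beta)$ and outputs

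$$F_i(x,\theta)=g_i\Big(\sum_h\beta_{ih}\,\psi_h(\alpha_h\cdot x)\Big).$$

Back-propagation for the error $\Phi(\theta)=\frac12\mathbf E|y_0-F(x_0,\theta)|^2$ is the recursion (1) with $Q(z,\theta)=\nabla F(x,\theta)\,(y-F(x,\theta))$, where $\nabla$ acts on $\theta$.

**Corollary 1.** *Let the $g_i$ and $\psi_h$ be of class $C^2$, with each $\psi_h$ and its first two derivatives bounded. If [A 1] holds and $\mathbf E|z_0|^3<\infty$, then the theorem applies with $\bar Q=-\nabla\Phi$ and $T_\infty=\infty$.*

Indeed, for $|\theta|\le N$ the arguments of the $g_i$ stay in a bounded set. The $\theta$-derivatives of $F$ of order $l=0,1,2$ are therefore bounded by a constant times $(1+|x|)^l$, and so $|Q|+|\nabla Q|\le C_N(1+|z|)^3$. This gives [A 2] and [A 3], and it justifies differentiating $\Phi$ under the expectation.

Along the solution we have $\int_0^t|\dot\theta|^2=\Phi(\theta_0)-\Phi(\theta(t))\le\Phi(\theta_0)$. Hence $|\theta(t)-\theta_0|^2\le t\,\Phi(\theta_0)$, which excludes explosion in finite time.

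### 3.2 Feature Extraction Algorithms

Here $z=x$, the weights are a pair of matrices $(A,M)$, and the output is $y=MAx$. With a prime for transposition and given linear operators $\Omega_A,\Omega_M$, the update is

$$Q(x,A,M)=\big(yx'-\Omega_A(yy')A,\ \ \Omega_M(yy')\big).$$

**Corollary 2.** *If [A 1] holds and $\mathbf E|x_0|^2<\infty$, then the theorem applies. With $\Sigma=\mathbf E\,x_0x_0'$, the limiting ODE is*

$$\dot A=MA\Sigma-\Omega_A(MA\Sigma A'M')A,\qquad \dot M=\Omega_M(MA\Sigma A'M').$$

To see this, note that every entry of $Q$ is linear in $xx'$, with coefficients that are polynomials in $(A,M)$. Thus [A 2] holds with $L_N(x)=C_N|x|^2$, [A 3] holds as well, and $\bar Q$ is obtained by substituting $\Sigma$ for $xx'$.

## Appendix – Proof of the theorem

We use the ergodic theorem in its standard form (Durrett, 2019, theorem 6.2.1): *under [A 1], if $f(z_0)$ is integrable, then $n^{-1}\sum_{j<n}f(z_j)\to\mathbf Ef(z_0)$ almost surely and in $L^1$.*

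**Fixing the sample point.** Outside one null set, the solution of (3) exists on $[0,T_\infty)$, and the above limit holds for every $f=L_N$ and every $f=Q(\cdot,\tilde w)$ with $\tilde w\in\mathbb Q^k$. Fix a sample point outside this set. The limit then holds for $f=Q(\cdot,w)$ with any $w\in\mathbb R^k$. Indeed, if $|w|,|\tilde w|\le N$ and $\tilde w$ is rational, [A 2] gives

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{j<n}Q(z_j,w)-\bar Q(w)\Big|\le2\lambda_N|w-\tilde w|,$$

and we may let $\tilde w\to w$. Multiplying the averages by $n\epsilon$, we find for all these $f$ that

$$\epsilon\sum_{j<n}f(z_j)\to t\,\mathbf Ef(z_0)\qquad\text{whenever }\epsilon\to0\text{ and }n\epsilon\to t\in[0,\infty). \tag{5}$$

(For $t=0$, use that the averages are bounded.)

**The first exit.** Let $T<T_\infty$ and $0<\delta<1$. Choose an integer $N\ge1+\max_{t\le T}|\theta(t)|$, write $L=L_N$ and $\lambda=\lambda_N$, and put

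$$r(t)=\delta\exp\big((\lambda+1)(t-T)\big),\qquad e_j=\theta_j^\epsilon-\theta(j\epsilon).$$

We claim that for all sufficiently small $\epsilon$,

$$|e_j|<r(j\epsilon)\qquad\text{whenever }0\le j\epsilon\le T. \tag{6}$$

Suppose not. Then along some sequence $\epsilon\to0$ there is a first index $n=n(\epsilon)$ violating (6), and we may assume that $n\epsilon\to\tau\in[0,T]$. We have $n\ge1$ because $e_0=0$. For $j<n$ we have $|e_j|<r(j\epsilon)\le r(n\epsilon)<1$, and hence $|\theta_j^\epsilon|\le N$.

Put $w=\theta(\tau)$. Fix $h\in[0,\tau]$ and let $m=\min\{\lfloor(\tau-h)/\epsilon\rfloor,\,n-1\}$, so that $0\le m<n$ and $m\epsilon\to\tau-h$. Sum (1) over $m\le j<n$, and use [A 2] to replace $Q(z_j,\theta_j^\epsilon)$ by $Q(z_j,w)$:

$$
\begin{aligned}
|e_n-e_m|\le{}&\Big|\,\epsilon\sum_{j=m}^{n-1}Q(z_j,w)-\big(\theta(n\epsilon)-\theta(m\epsilon)\big)\Big|\\
&+\Big(\epsilon\sum_{j=m}^{n-1}L(z_j)\Big)\Big(r(n\epsilon)+\max_{m\epsilon\le t\le n\epsilon}|\theta(t)-w|\Big).
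\end{aligned}\tag{7}
$$

Apply (5) at $n$ and at $m$, and note that $\bar Q(w)=\dot\theta(\tau)$. As $\epsilon\to0$, the right side of (7) tends to

$$B(h)=\big|h\dot\theta(\tau)-\big(\theta(\tau)-\theta(\tau-h)\big)\big|+\lambda h\Big(r(\tau)+\max_{\tau-h\le t\le\tau}|\theta(t)-\theta(\tau)|\Big).$$

If $\tau=0$, then $h=m=0$ and the left side of (7) is $|e_n|\ge r(0)>0$, whereas $B(0)=0$. So $\tau>0$.

By the choice of $n$, the left side of (7) is at least $r(n\epsilon)-r(m\epsilon)$. Therefore

$$r(\tau)-r(\tau-h)\le B(h)=\lambda\,r(\tau)\,h+o(h)\qquad(h\downarrow0).$$

Dividing by $h$ and letting $h\downarrow0$ gives $\dot r(\tau)\le\lambda r(\tau)$. But $\dot r(\tau)=(\lambda+1)r(\tau)$ and $r(\tau)>0$. This contradiction proves (6).

**Conclusion.** By (6) and the uniform continuity of $\theta(\cdot)$ on $[0,T]$, the supremum in (4) has upper limit at most $\delta$. Since $\delta$ and $T$ were arbitrary, (4) follows, and with it (b) and (c). It also follows that $\rho(\theta^\epsilon(\cdot),\theta(\cdot))\to0$ almost surely, so bounded convergence yields (a).

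The expectations in (a) are well defined although $X$ is not separable. The quantity $\varphi(\theta^\epsilon(\cdot))$ is a continuous function of the sequence $(\theta_n^\epsilon)_{n\ge0}$ in the product topology, hence measurable, and $\varphi(\theta(\cdot))$ is its almost sure limit. ∎

**Remark.** Kuan & Hornik use the mean ergodic theorem, and for (a) to (c) convergence in $L^1$ suffices here too. Consider the countably many nonnegative functions $f$ given by the $L_N$ and by the positive and negative parts of the components of $Q(\cdot,\tilde w)$, $\tilde w\in\mathbb Q^k$. By diagonalization, every sequence $\epsilon\to0$ has a subsequence along which, almost surely, $\epsilon\sum_{j<\lfloor t/\epsilon\rfloor}f(z_j)\to t\,\mathbf Ef(z_0)$ for all these $f$ and all rational $t>0$. Monotonicity of the partial sums, followed by [A 2], gives (5) along this subsequence. The first-exit argument uses nothing else about the patterns. Hence (4) holds along the subsequence, and this implies (a) to (c).

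## References

- Barles, G., & Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, **4**, 271–283.
- Bennett, P., & Dudek, A. (2020). *A gentle introduction to the differential equation method and dynamic concentration*. arXiv:2007.01994.
- Bucklew, J. A., Kurtz, T. G., & Sethares, W. A. (1993). Weak convergence and local stability properties of fixed step size recursive algorithms. *IEEE Transactions on Information Theory*, **39**, 966–978.
- Dumas, S., Ellison, J. A., & Vogt, M. (2003). *First-order averaging principles for maps with applications to beam dynamics in particle accelerators*. arXiv:physics/0311058.
- Durrett, R. (2019). *Probability: Theory and Examples* (5th ed.). Cambridge: Cambridge University Press.
- Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh, Section A*, **111**, 359–375.
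- Freidlin, M. I., & Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. New York: Springer.
- Jian, W., Kuksin, S., & Wu, Y. (2019). *Krylov–Bogolyubov averaging*. arXiv:1904.11189.
- Khasminskii, R. Z. (1966). On stochastic processes defined by differential equations with a small parameter. *Theory of Probability and Its Applications*, **11**, 211–228.
- Korepanov, A., Kosloff, Z., & Melbourne, I. (2015). *Averaging and rates of averaging for uniform families of deterministic fast-slow skew product systems*. arXiv:1509.06772.
- Kuan, C.-M., & Hornik, K. (1990). *Convergence of learning algorithms with constant learning rates*. BEBR Faculty Working Paper 90-1716, University of Illinois at Urbana-Champaign.
- Kushner, H. J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. Cambridge, MA: MIT Press.
- Liu, S.-J., & Krstic, M. (2015). *Stochastic averaging in discrete time and its applications to extremum seeking*. arXiv:1502.04940.
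- Walter, W. (1970). *Differential and Integral Inequalities*. Berlin: Springer.
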